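# A SAMPLING THEOREM FOR POSITIVE GAUSSIAN NETWORKS WITH UNKNOWN CENTRES

Claude

*Autonomous unpublished manuscript*

JANUARY, 2027

## ABSTRACT

We ask how many samples single out a Gaussian network with $m$ nodes and positive weights among all positive networks of any size. The nodes share a known width matrix. Their centres are unknown, need not be separated, and lie in a compact subset of $\mathbb R^n$ with nonempty interior. For generic sample patterns the answer is $2^nm+O_n(m^{1-1/n})$. Above this number, almost every pattern, once sufficiently contracted, determines every such network stably, and a convex problem finds the nodes. Below it, almost every pattern fails at every scale and every width. For $n\ge2$ we also construct an analytic activation, arbitrarily close to the Gaussian, for which $(n+1)(2m+1)$ equally spaced samples on $n+1$ parallel lines suffice. The methods also give neighborly embeddings whose dimension is linear in $m$.

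## INTRODUCTION

Fang ([1]) proved that the networks

$$g(x)=\sum_i c_i\exp\big(-(x-t_i)^TW(x-t_i)\big),\qquad W\text{ positive definite},\tag{1}$$

approximate every continuous function on a compact set. He identified the unknown number of nodes as the obstacle to training and made two suggestions. A sampling theorem should reveal the structure of the network, and other activations might make training easier. We take up both suggestions for targets that are positive networks, or are close to one.

A network is *positive* if all its weights $c_i$ are positive; the empty network is allowed. Fix $W$ and a set $D$ of admissible centres. Call a finite set $X\subset\mathbb R^n$ *$m$-determining* if a positive network with at most $m$ nodes never agrees on $X$ with a different positive network, **however many nodes the latter has**. Positive networks form a convex cone. On an $m$-determining set, therefore, a convex fit returns the number of nodes, the centres and the weights. A sign condition is needed here, since any $|X|+1$ nodes have a nontrivial combination that vanishes on $X$.

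For $n=1$, any $2m+1$ points are $m$-determining. This belongs to the theory of Chebyshev systems ([2]), and a stable version is proved in [3]. In higher dimensions, product grids with order $m^n$ points have been used ([4],[5]). Sampling along lines, in the manner of the projection argument of Kalai and Wigderson ([6]), gives order $nm^2$. We know of no earlier bound that is linear in $m$ for any $n\ge2$.

If the competing network is also limited to $m$ nodes, Sontag's parameter count ([7]) shows that $2(n+1)m+1$ generic samples suffice. That count does not apply to competitors of unlimited size, and it leaves a nonconvex fitting problem. Other related work treats Gaussian interpolation of band-limited functions with prescribed centres ([8]) and the number of components needed to approximate a Gaussian mixture ([9]).

We prove that the threshold for generic patterns is $2^n$ samples per node, although a node has only $n+1$ parameters. We then show that a slight change of activation, with samples on parallel lines, needs only about $2(n+1)$ samples per node.

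The question is closely related to Perles's problem on the least dimension of an $m$-neighborly embedding of an $n$-dimensional manifold. The bounds in [6] have orders $nm$ and $nm^2$, and Vassiliev ([10]) gave a topological lower bound for stable embeddings. We show that the correct order is $nm$. If stability in the $C^\infty$ topology is required, the answer for a cube is asymptotic to $2^nm$.

Several ideas are borrowed. Shrinking the domain to a point and counting the limiting functionals is the method of [11] for $k$-regular maps. Our lower bound combines the evenness of the vertices of the Newton polytope of a nonnegative polynomial ([12]) with the forest argument for points in tropical general position ([13]). The last two theorems use the idea behind Kolmogorov's superpositions ([14],[15]). The main new step is a sharp dimension bound for functionals with at most $m$ negative squares.

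## MAIN RESULTS

The translates of a nonzero continuous integrable function are linearly independent, as the Fourier transform shows. A network therefore determines its centres and weights. Splitting it into positive and negative parts gives the following criterion:

*$X$ is $m$-determining if and only if no nonzero network with centres in $D$ and at most $m$ negative weights vanishes on $X$.*

Write $\mathcal M_m(D)$ for the finitely supported signed measures on $D$ with at most $m$ negative atoms. Put $\sigma(\phi)=\int\phi\,d\sigma$ and $Q_\rho=[-\rho,\rho]^n$.

**Theorem 1.** *For each $n\ge1$ there is a constant $C_n$ such that the following holds for all $m,N\ge1$ and almost every pattern $(x_1,\dots,x_N)\in(\mathbb R^n)^N$.*

*(a) Let $N\ge2^nm+C_nm^{1-1/n}$. There is $\rho>0$, depending on $m$ and the pattern, with this property. If $W$, the compact set $D$ and the scale $h>0$ satisfy $2h\max_{t\in D}|Wt|\le\rho$, then there is $A<\infty$ such that*

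$$\sup_{x\in\mathbb R^n}|g(x)|\le A\max_{j\le N}|g(hx_j)|\tag{2}$$

*for every network (1) with centres in $D$ and at most $m$ negative weights. In particular, $\{hx_j\}$ is $m$-determining.*

*(b) Let $N\le2^nm-C_nm^{1-1/n}$. Then $\{hx_j\}$ is not $m$-determining for any $W$, any $h>0$ and any $D$ with nonempty interior.*

**Proof.** Steps 1–4 prove (a), and Steps 5–7 prove (b). Put $K=2mn$. For a measure or a linear functional $\sigma$, set

$$\|\sigma\|=\max_{|\alpha|\le K}|\sigma(s^\alpha)|.$$

*Step 1. Finitely many moments control the measure.* We claim that there is $C=C(n,m)$ such that

$$|\sigma(\phi)|\le C\,\|\sigma\|\,\|\phi\|_{C^K(Q_\rho)}\tag{3}$$

for all $\rho\le1$, all $\sigma\in\mathcal M_m(Q_\rho)$ and all smooth $\phi$.

Choose $z_1,\dots,z_m\in Q_\rho$ that include the negative atoms, and put

$$q_a(s)=\prod_{i=1}^m(s_a-z_{ia})^2,\qquad a=1,\dots,n.$$

Let $H_a$ be Hermite interpolation in the variable $s_a$ at the $2m$ roots of $q_a$, counted with multiplicity. Telescoping gives

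$$\phi=H_1\cdots H_n\phi+\sum_{a=1}^n(1-H_a)H_1\cdots H_{a-1}\phi=P+\sum_{a=1}^nq_ar_a.$$

Newton's formula expresses $P$ and $r_a$ through mixed divided differences of $\phi$ of total order at most $K$. Thus $\deg P\le K$, and both the coefficients of $P$ and $\sup_{Q_\rho}|r_a|$ are at most $C\|\phi\|_{C^K(Q_\rho)}$. Each $q_a\sigma$ is a positive measure of mass $\sigma(q_a)\le C\|\sigma\|$. This proves (3). In particular, $\|\sigma\|=0$ forces $\sigma=0$.

*Step 2. The dimension of the limiting cone.* Let $\mathcal C$ consist of the linear functionals $\lambda$ on $\mathbb R[s]$ such that

- $\lambda$ vanishes on all monomials of degree greater than $K$;
- the form $p\mapsto\lambda(p^2)$ is negative definite on no subspace of dimension $m+1$.

This is a semialgebraic cone in a finite-dimensional space. We claim that

$$\dim\mathcal C\le2^nm+C_nm^{1-1/n}.\tag{4}$$

Terms of degree greater than $K$ can be discarded throughout this step.

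Order the monomials by degree, and lexicographically within each degree. This order is compatible with multiplication. Let $F_\alpha$ be the span of $s^\alpha$ and all later monomials, and let $F_\alpha^+$ be the span of the later ones alone. Both are ideals. Call $\alpha$ *null* for $\lambda$ if there is a polynomial

$$p_\alpha\in s^\alpha+F_\alpha^+\quad\text{with}\quad\lambda(p_\alpha F_\alpha)=0.\tag{5}$$

If $\alpha$ is null, then so is $\alpha+\gamma$ for every $\gamma\in\mathbb N^n$, as $s^\gamma p_\alpha$ shows. Hence the exponents that are not null form a finite lower set $\Delta\subset\mathbb N^n$. Put

$$\Delta^\circ=\{\alpha:\alpha+e_a\in\Delta\text{ for some }a\}.$$

We first show that $|\Delta^\circ|\le m$. Fix $\alpha\in\Delta^\circ$. No $p\in s^\alpha+F_\alpha^+$ satisfies $\lambda(pF_\alpha^+)=0$, for then $s_ap$ would make every $\alpha+e_a$ null. So the functional $\lambda(s^\alpha\,\cdot)$ on $F_\alpha^+$ is outside the range of the bilinear form $\lambda(pq)$ on that space. By linear algebra there is $r\in F_\alpha^+$ with

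$$\lambda(rF_\alpha^+)=0,\qquad\lambda(rs^\alpha)\ne0.$$

Let $V$ be a negative definite subspace of $F_\alpha^+$ of maximal dimension, and choose $p\in s^\alpha+V$ orthogonal to $V$ for the form. Then $p+\tau r$ is orthogonal to $V$, and

$$\lambda\big((p+\tau r)^2\big)=\lambda(p^2)+2\tau\lambda(rs^\alpha)$$

is negative for a suitable real $\tau$. The number of negative squares therefore increases from $F_\alpha^+$ to $F_\alpha$. These spaces form a chain, so this happens for at most $m$ exponents.

Next we bound $L=|\Delta|$. Every nonzero element of $\Delta$ has the form $\alpha+e_a$ with $\alpha\in\Delta^\circ$, so $L\le1+nm$. The set $\Delta\setminus\Delta^\circ$ consists of the coordinatewise maximal elements of $\Delta$. Assume $L\ge1$ and put $T=L^{1/n}$.

For fixed $a$, the segments descending in direction $e_a$ from distinct maximal elements are disjoint. Hence at most $L/T$ maximal elements have $\alpha_a\ge T$. A maximal element is determined by its first $n-1$ coordinates, so at most $(2T)^{n-1}$ of them have all coordinates below $T$. Therefore

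$$|\Delta|\le m+(n+2^{n-1})(1+nm)^{1-1/n}.\tag{6}$$

We now use two standard facts ([16]): semialgebraic families have semialgebraic selections, and a semialgebraic map is $C^1$ on each piece of some finite partition of its domain into $C^1$ manifolds. They partition $\mathcal C$ into finitely many $C^1$ manifolds with the following properties. On each, $\Delta$ is constant, and the polynomials $p_\alpha$ in (5), for null $\alpha$ with $|\alpha|\le K$, are $C^1$ functions of $\lambda$.

On such a manifold, $\lambda(s^\gamma p_\alpha^2)=0$ for all $\gamma$. Differentiate along a tangent vector $\dot\lambda$. Since $s^\gamma\dot p_\alpha\in F_\alpha$, (5) gives

$$\dot\lambda(s^\gamma p_\alpha^2)=-2\lambda(p_\alpha\,s^\gamma\dot p_\alpha)=0.\tag{7}$$

Suppose $\dot\lambda\ne0$, and let $s^\beta$ be the last monomial on which it is nonzero. Write $\beta=2\alpha+\gamma$ with $\gamma\in\{0,1\}^n$. If $\alpha$ were null, then $s^\gamma p_\alpha^2\in s^\beta+F_\beta^+$, contradicting (7). So $\alpha\in\Delta$.

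A tangent vector is thus determined by its values on the $2^n|\Delta|$ monomials with exponents in $2\Delta+\{0,1\}^n$. Together with (6), this proves (4).

*Step 3. Choice of the pattern.* For nonzero $\lambda\in\mathcal C$, the polynomial

$$P_\lambda(x)=\sum_\alpha\lambda(s^\alpha)\frac{x^\alpha}{\alpha!}$$

is nonzero. Consider the semialgebraic set

$$\{(\lambda,x_1,\dots,x_N):\lambda\in\mathcal C,\ \|\lambda\|=1,\ P_\lambda(x_j)=0\text{ for all }j\}.$$

Its dimension is at most $\dim\mathcal C-1+N(n-1)$, which is less than $Nn$ by (4). Its projection to $(\mathbb R^n)^N$ has measure zero. Fix a pattern outside this projection.

*Step 4. The sampling inequality.* We claim that there are $\rho\in(0,1]$ and $c>0$ such that

$$\max_j|\sigma(e^{x_j\cdot s})|\ge c\|\sigma\|\qquad\text{for all }\sigma\in\mathcal M_m(Q_\rho).\tag{8}$$

Otherwise there are $\sigma_k\in\mathcal M_m(Q_{1/k})$ with $\|\sigma_k\|=1$ and $\sigma_k(e^{x_j\cdot s})\to0$ for every $j$. Pass to a subsequence on which the moments of degree at most $K$ converge. Their limits define a functional $\lambda$ with $\|\lambda\|=1$, which we set equal to zero in higher degrees.

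Let $\phi$ be smooth, with Taylor polynomial $T_K\phi$ of degree $K$ at the origin. Then $\|\phi-T_K\phi\|_{C^K(Q_{1/k})}\to0$, so (3) gives

$$\sigma_k(\phi)\longrightarrow\lambda(T_K\phi).$$

In particular, $\sigma_k(p)\to\lambda(p)$ for every polynomial $p$. The form $\sigma_k(p^2)$ is nonnegative on the polynomials that vanish at the negative atoms, a subspace of codimension at most $m$. Negative definiteness on a fixed finite-dimensional subspace is an open condition, so $\lambda\in\mathcal C$. But $P_\lambda(x_j)=\lim_k\sigma_k(e^{x_j\cdot s})=0$ for all $j$. This contradicts Step 3 and proves (8).

Given $g$ as in (a), put

$$\sigma=\sum_ic_i\,e^{-t_i^TWt_i}\,\delta_{2hWt_i}\in\mathcal M_m(Q_\rho),\qquad\phi_x(s)=\exp(-x^TWx+x\cdot s/h).$$

Then $g(x)=\sigma(\phi_x)$. In particular, $g(hx_j)=e^{-h^2x_j^TWx_j}\sigma(e^{x_j\cdot s})$. The norms $\|\phi_x\|_{C^K(Q_\rho)}$ are bounded uniformly in $x$. Hence (3) and (8) give (2).

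*Step 5. A small set on which no nonnegative polynomial vanishes.* Let $d\ge0$ and $M=\binom{n+d}{n}$. We find a set $Z$ of $M$ points such that no nonzero polynomial of degree at most $2d+1$ is nonnegative on $\mathbb R^n$ and zero on $Z$.

Choose $w_1,\dots,w_M\in\mathbb R^n$ whose $nM$ coordinates are linearly independent over $\mathbb Q$. Put

$$z_i(\tau)=(e^{\tau w_{i1}},\dots,e^{\tau w_{in}}).$$

We show that these points work for large $\tau$. If not, then along a sequence $\tau\to\infty$ there are nonnegative polynomials

$$p_\tau(s)=\sum_{|\beta|\le2d+1}a_\beta(\tau)s^\beta,\qquad\max_\beta|a_\beta(\tau)|=1,$$

that vanish at every $z_i(\tau)$. On a subsequence, $\tau^{-1}\log|a_\beta(\tau)|\to b_\beta\in[-\infty,0]$, and $\max_\beta b_\beta=0$.

Let $S_i$ be the set of exponents that maximize $b_\beta+\beta\cdot w_i$. It has at least two elements, since otherwise a single term would dominate $p_\tau(z_i(\tau))$.

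Each vertex $\beta$ of the convex hull of $S_i$ is the unique maximizer of $b_\beta+\beta\cdot w$ for some $w$ near $w_i$. For large $\tau$, its term then dominates $p_\tau$ at all $2^n$ points $s$ with $(\log|s_1|,\dots,\log|s_n|)=\tau w$. Since $p_\tau\ge0$ at these points, all coordinates of $\beta$ are even.

Choose two distinct vertices $2\alpha_i$ and $2\alpha_i'$. Then $|\alpha_i|,|\alpha_i'|\le d$ and

$$b_{2\alpha_i}-b_{2\alpha_i'}=2(\alpha_i'-\alpha_i)\cdot w_i,\tag{9}$$

with all terms finite. The pairs $\{\alpha_i,\alpha_i'\}$ are $M$ edges of a multigraph on the $M$ vertices $\{\alpha:|\alpha|\le d\}$. This multigraph contains a cycle, possibly of length two. Adding the equations (9) around the cycle, with the appropriate signs, gives a nontrivial integer relation among the coordinates of the $w_i$. This is a contradiction.

*Step 6. Transfer to smooth functions.* We prove the following statement.

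> Let $\Phi=(\phi_1,\dots,\phi_N)$ be smooth near an interior point $t_0$ of $D$. Suppose that the Taylor polynomials of degree $2d+1$ of the $\phi_j$ at $t_0$ are linearly independent. Then $\sigma(\Phi)=0$ for some nonzero $\sigma\in\mathcal M_M(D)$.

Put $Z_\epsilon=t_0+\epsilon Z$. We claim that, for small $\epsilon$, no function $a\cdot\Phi$ with $|a|=1$ is nonnegative on $D$ and zero on $Z_\epsilon$. Indeed,

$$a\cdot\Phi(t_0+\epsilon s)=T_{a,\epsilon}(s)+O(\epsilon^{2d+2}),$$

uniformly in $a$ and locally uniformly in $s$. Here $T_{a,\epsilon}$ has degree at most $2d+1$. By the independence assumption, its coefficient norm is at least $c'\epsilon^{2d+1}$, with $c'>0$ independent of $a$. If the claim failed along a sequence $\epsilon\to0$, we could divide by this norm and pass to a limit. The limit would be a polynomial excluded by Step 5.

Fix such an $\epsilon$. The convex cone generated by $\Phi(D)$ and $-\Phi(Z_\epsilon)$ lies in no closed half-space, so it is all of $\mathbb R^N$. Choose $t_*\in D\setminus Z_\epsilon$ and write $-\Phi(t_*)$ as an element of this cone. The resulting measure annihilates $\Phi$, is positive at $t_*$, and is negative only on $Z_\epsilon$. This proves the statement.

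*Step 7. Conclusion.* Take the largest $d$ with $\binom{n+d}{n}\le m$. Then $d=(n!\,m)^{1/n}+O_n(1)$, so for $C_n$ large enough

$$\binom{n+2d+1}{n}\ge2^nm-C_nm^{1-1/n}.\tag{10}$$

Under the hypothesis of (b), the matrix $(x_j^\alpha)_{j\le N,\,|\alpha|\le2d+1}$ therefore has rank $N$ for almost every pattern. This rank is unchanged by invertible affine maps of the points.

Let $\phi_j(t)=\exp(-(hx_j-t)^TW(hx_j-t))$. Then

$$\phi_j(t_0+s)=\phi_j(t_0)\,e^{-s^TWs}\,e^{\xi_j\cdot s},\qquad\xi_j=2W(hx_j-t_0).$$

Multiplication by $e^{-s^TWs}$ is invertible on Taylor polynomials of a fixed degree, and $e^{\xi_j\cdot s}$ has Taylor coefficients $\xi_j^\alpha/\alpha!$. So Step 6 applies and gives a nonzero network with at most $m$ negative weights that vanishes at every $hx_j$. ∎

The condition in (a) can be met by contracting the pattern for a given $W$. It can also be met with $h=1$ by taking wide Gaussians, like those displayed in Corollaries 3 and 5 of [1]. In either case we obtain the following consequence for training.

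**Corollary 2.** *Assume the conditions of Theorem 1(a). Let $F$ be a bounded function on $\mathbb R^n$ at uniform distance $\varepsilon$ from the positive networks with at most $m$ nodes and centres in $D$. Suppose $|y_j-F(hx_j)|\le\delta$ for all $j$. Then the convex problem*

$$\text{minimize }\max_j|g(hx_j)-y_j|\ \text{ over all positive networks with centres in }D$$

*has a solution, and every solution satisfies*

$$\sup|F-g|\le\varepsilon+2A(\varepsilon+\delta).$$

*If $F$ is itself such an $m$-node network and $\delta=0$, the solution has exactly the centres and weights of $F$.*

**Proof.** The sample vectors of single nodes form a compact subset of the open positive orthant. The convex cone that they generate is closed, so a solution $g$ exists. Let $f$ be a positive network with at most $m$ nodes and $\sup|F-f|\le\varepsilon'$. By optimality, $|g-f|\le2(\varepsilon'+\delta)$ at the samples. The network $g-f$ has at most $m$ negative weights. Apply (2) and let $\varepsilon'$ decrease to $\varepsilon$. ∎

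A smooth embedding $\Phi$ of a closed cube $Q\subset\mathbb R^n$ in $\mathbb R^N$ is *$m$-neighborly* if, for every set $Z\subset Q$ of at most $m$ points, some affine function is zero on $\Phi(Z)$ and positive on the rest of $\Phi(Q)$. Call it *stably* $m$-neighborly if all maps near it in the $C^\infty$ topology are also $m$-neighborly.

**Corollary 3.** *The least dimension of a stably $m$-neighborly embedding of the $n$-cube is $2^nm+O_n(m^{1-1/n})$.*

**Proof.** On $Q_\rho$ take the functions $e^{x_j\cdot s}$ of (8), and append the $n$ coordinates to obtain an embedding. By (3) and (8), every map $\Phi$ close enough to this one in $C^K$ satisfies $|\sigma(\Phi)|\ge\frac c2\|\sigma\|$ on $\mathcal M_m(Q_\rho)$.

Given $Z$, put $q(s)=\prod_{z\in Z}|s-z|^2$. Consider the vectors $\sigma(\Phi)$, where $\sigma$ is finitely supported, is nonnegative off $Z$, and has $\sigma(q)=1$. They form a convex set bounded away from the origin. Hence some $a$ satisfies $a\cdot\sigma(\Phi)\ge1$ on this set. For $s\notin Z$, take

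$$\sigma=\delta_s/q(s)+\sum_{z\in Z}\tau_z\delta_z$$

with arbitrary real $\tau_z$. We obtain $a\cdot\Phi=0$ on $Z$ and $a\cdot\Phi\ge q>0$ elsewhere.

Conversely, let $N<\binom{n+2d+1}{n}$, with $d$ as in Step 7. An arbitrarily small polynomial perturbation of $\Phi$ makes the Taylor polynomials of $1,\Phi_1,\dots,\Phi_N$ independent at an interior point. Step 6 then gives a nonzero $\sigma\in\mathcal M_m(Q)$ that annihilates all affine functions of $\Phi$. Its total mass is zero, so it has a positive atom. Neighborliness therefore fails at the set of its negative atoms. Now use (10). ∎

**Remark.** Neither genericity nor the bound on $h\max|Wt|$ can simply be dropped from Theorem 1(a) when $n\ge2$.

First, suppose that the samples have at most $2m$ distinct first coordinates. Nodes with centres $t_0+\tau W^{-1}e_1$ are constant multiples of one Gaussian times $e^{2\tau\,x\cdot e_1}$. Some nontrivial combination of $2m+1$ of them vanishes at the samples. After a change of sign, it has at most $m$ negative weights. The same holds for each axis, so a product grid needs at least $(2m+1)^n$ points.

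Second, suppose that the $x_j$ are the vertices of a convex polytope, which is an open condition. Choose $a_j$ with $a_j\cdot(x_i-x_j)<0$ for $i\ne j$. For large $\tau$, the matrix $(e^{\tau a_j\cdot(x_i-x_j)})$ is close to the identity. Thus $\sum_jc_je^{\tau a_j\cdot(x-x_j)}-1$ vanishes at all samples for some $c_j>0$. Multiplying by $e^{-x^TWx}$ shows that the pattern is not even $1$-determining once $D$ is large.

We turn to the second suggestion of [1]. Networks $\sum_ic_i\varphi(x-t_i)$ and $m$-determining sets are defined in the same way for any activation $\varphi$.

**Theorem 4.** *Let $n\ge2$ and $h,\eta>0$. Let $b_0,\dots,b_n$ lie on distinct lines parallel to $e_1$. There are real-analytic functions $u,v$ with $|u|,|v|\le\eta$ such that the activation*

$$\varphi(x)=\exp\big(-|x-u(x)e_1|^2+v(x)\big)$$

*has the following property. For every $m\ge1$, the $(n+1)(2m+1)$ points*

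$$b_p+jhe_1,\qquad0\le p\le n,\quad0\le j\le2m,$$

*are $m$-determining with $D=\mathbb R^n$.*

**Proof.** Let $\omega_1,\omega_2,\dots$ enumerate the functions $\cos(a\cdot x)$ and $\sin(a\cdot x)$ with $a\in(2\pi/h)\mathbb Z\times\mathbb Q^{n-1}$. Let $a_l$ be the frequency of $\omega_l$. Their span is a unital algebra that separates the points of the cylinder $\mathbb T=\mathbb R^n/h\mathbb Ze_1$. It therefore interpolates arbitrary values on every finite subset of $\mathbb T$.

Choose $\epsilon_l>0$ with $\sum_l\epsilon_le^{|a_l|}\le\eta$, and put

$$u=\sum_l\epsilon_l\xi_l\omega_l,\qquad v=\sum_l\epsilon_l\xi_l'\omega_l,$$

where all $\xi_l,\xi_l'$ are independent and uniform on $[-1,1]$. These functions are analytic and bounded by $\eta$. We show that almost every choice works.

*Step 1. Reduction to equations that do not involve $m$.* Write $\varphi=\chi e^{-\psi^2}$, where

$$\psi(y)=y_1-u(y),\qquad\chi(y)=\exp\big(v(y)-y_2^2-\dots-y_n^2\big).$$

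Then $\chi(y+he_1)=\chi(y)$ and $\psi(y+he_1)=\psi(y)+h$.

Suppose that a nonzero network $g$ with at most $m$ negative weights vanishes at the samples. We have

$$g(b_p+jhe_1)=e^{-j^2h^2}\sum_ic_i\varphi(b_p-t_i)\big(e^{-2h\psi(b_p-t_i)}\big)^j.$$

The sums are the moments of a measure on the line with at most $m$ negative atoms, and they vanish for $j\le2m$. Testing with the square of the polynomial whose roots are the negative atoms shows that there are no positive atoms. The total mass is zero, so the measure is zero. Thus, for every $p$ and every real $\theta$,

$$\sum_{i:\ \psi(b_p-t_i)=\theta}c_i\,\chi(b_p-t_i)=0.\tag{11}$$

Let $s_1,\dots,s_k$ represent the distinct classes of the centres in $\mathbb T$. Write $t_i=s_o+l_ihe_1$ for the centres in class $o$, and put $y_{po}=b_p-s_o$. Choose an integer $\kappa$ so large that all the numbers

$$w_o=\sum_{i\text{ in class }o}c_i\,e^{\kappa l_ih}$$

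are nonzero. Multiply (11) by $e^{-\kappa\theta}$ and sum over a residue class of $\theta$ modulo $h$.

For each $p$, the indices $o$ split into *groups* $G$ according to the value of $\psi(y_{po})$ modulo $h$. We obtain

$$\psi(y_{po})-\psi(y_{po'})\in h\mathbb Z\qquad(o,o'\in G),\tag{12}$$

$$\sum_{o\in G}w_o\,\chi(y_{po})\,e^{-\kappa\psi(y_{po})}=0.\tag{13}$$

These equations are homogeneous in $w$, so we may normalize $w_1=1$.

*Step 2. Counting unknowns.* Let $Y\subset\mathbb T$ be the set of images of all the $y_{po}$. Join $o$ to $o'$ if $y_{po}=y_{p'o'}$ in $\mathbb T$ for some $p,p'$. Call the connected classes *clusters*, and let $r$ be their number.

Fix the discrete data: $k$, $\kappa$, the coincidences among the $y_{po}$ with their integer shifts, the groups, and the integers in (12). There are countably many choices. Within a cluster, one $s_o$ now determines all the others. Together with the weights, this leaves $nr+k-1$ real unknowns.

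Choose a linear function $\ell$ of the last $n-1$ coordinates such that, after relabelling, $\ell(b_0)<\dots<\ell(b_n)$. Consider a cluster with $k'$ members, and let $s_*$ minimize $\ell$ on it. The $k'$ points $b_0-s_o$ are distinct in $\mathbb T$. The $n$ points $b_p-s_*$ with $p\ge1$ have distinct and strictly larger values of $\ell$. Different clusters contribute disjoint subsets of $Y$, so

$$|Y|\ge k+nr.\tag{14}$$

*Step 3. Counting equations.* Form a graph on $Y$ by joining $y_{po}$ and $y_{po'}$ whenever $o\ne o'$ lie in one group for $p$. Retain equation (12) for each edge of a spanning forest. For each connected component, retain one equation (13) whose points lie in that component. This gives exactly $|Y|$ equations.

Their Jacobian with respect to the values $(u(y),v(y))_{y\in Y}$ has rank $|Y|$. Indeed, the forest equations are independent and involve only $u$. The retained equations (13) involve disjoint sets of values of $v$, with nonzero partial derivatives.

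The unknowns range over an open set $U\subset\mathbb R^{nr+k-1}$ on which the points of $Y$ are distinct and all $w_o$ are nonzero. Write $U=\bigcup_LU_L$, where $U_L$ is the open set on which $\omega_1,\dots,\omega_L$ interpolate arbitrary values on $Y$. Fix all $\xi_l,\xi_l'$ with $l>L$.

By the rank computation and (14), the solutions in $U_L\times\mathbb R^{2L}$ form a manifold of dimension

$$2L+nr+k-1-|Y|<2L.$$

Its projection to $\mathbb R^{2L}$ has measure zero. Fubini's theorem, followed by a countable union over $L$ and the discrete data, shows that almost surely no such $g$ exists for any $m$. ∎

**Remark.** The count in Theorem 4 is optimal within a factor $2+1/m$ among nonzero continuous integrable activations. An $m$-determining set must separate the positive $m$-node networks, which locally have $(n+1)m$ parameters. By invariance of domain it has at least $(n+1)m$ points.

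The perturbation is essential for these samples. For the unperturbed Gaussian, some nontrivial combination of $n+2$ nodes with the same first coordinate vanishes on all $n+1$ lines.

A simpler form of the same argument gives the order of magnitude in Perles's problem when stability is not required.

**Theorem 5.** *For all $n,m\ge1$, the least dimension $N$ of a smooth $m$-neighborly embedding of the $n$-cube satisfies*

$$(n+1)m-1\le N\le2m(2n+1).$$

**Proof.** For an $m$-neighborly $\Phi$, the map $\mu\mapsto\mu(\Phi)$ is injective on probability measures with $m$ atoms. Invariance of domain gives the lower bound, which is the known dimension count.

For the upper bound, consider smooth maps $\psi=(\psi_0,\dots,\psi_{2n})$ on $\mathbb R^n$. Call a nonempty finite set *paired* if each $\psi_p$ takes each of its values on the set at least twice. A paired set of $k$ points satisfies at least $(2n+1)k/2>nk$ independent equalities between values of $\psi$.

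By the multijet transversality theorem ([17]), the values of a generic smooth map at $k$ distinct points avoid any given submanifold of codimension greater than $nk$. So a generic $\psi$ has no paired set. By Whitney's theorem, it is also an embedding of the cube $Q$. Fix such a $\psi$.

On every finite set, the sums $\sum_pR_p(\psi_p)$ take arbitrary prescribed values. Otherwise a nonzero measure on that set would annihilate all of them, and its support would be paired.

Put $\Phi=(\psi_p^j)_{0\le p\le2n,\ 1\le j\le2m}$. For a nonempty set $Z\subset Q$ of at most $m$ points, let

$$P=\sum_{p=0}^{2n}\ \prod_{\theta\in\psi_p(Z)}(\psi_p-\theta)^2.$$

The zero set $Y$ of $P$ in $Q$ contains $Z$, and it is finite because $\psi$ is injective. Also $\psi_p(Y)=\psi_p(Z)$ for every $p$.

By the previous observation and Hermite interpolation, there are polynomials $R_p$ of degree less than $2m$, with $R_p'=0$ on $\psi_p(Z)$, such that $H=\sum_pR_p(\psi_p)$ equals $0$ on $Z$ and $1$ on $Y\setminus Z$.

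Near a point $z\in Z$ we have $|H|\le C|\psi-\psi(z)|^2\le C'P$. Near $Y\setminus Z$ we have $H>0$. On the rest of $Q$, the function $P$ has a positive minimum. For small $\epsilon>0$, therefore, $P+\epsilon H$ is zero on $Z$ and positive elsewhere. It is an affine function of $\Phi$. ∎

## CONCLUSIONS

For positive Gaussian networks with a known common width and centres in a compact set, generic sampling has a sharp rate of $2^n$ samples per node. Above this rate, and at a small enough scale, a convex fit recovers the structure of the network without separation of the centres. Below it, uniqueness fails for some network at every scale. A slightly perturbed Gaussian with regular samples on $n+1$ lines needs only about $2(n+1)$ samples per node, which supports Fang's suggestion that the choice of activation can simplify training.

Two questions remain open. The constants $\rho$ and $A$ come from compactness, and we have no bounds on them or on running time. Also, Theorem 1(b) covers almost every pattern but not every pattern. We do not know whether special patterns can achieve a lower asymptotic rate for the unperturbed Gaussian.
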